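# A Sharp Limit to the Wealth Channel in Energy-Efficiency Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Britto, Oliveira and Kleinebrahm (2026), a household retrofits its home when its wealth reaches a threshold. In their case study the threshold has a cost elasticity of 44, and they suggest bounding the demand for heating. This article determines how far a change of preferences can lower that sensitivity. We keep their complete market and constant energy price, and allow all regular, risk-averse, time-additive preferences whose marginal budget share of heating lies between $0$ and $\beta$. The greatest lower bound on the slope of the threshold is found in closed form. At their parameters ($\beta=0.007$) and their threshold, it corresponds to an elasticity of 34. Adding a cap on heating to their utility function lowers the slope by less than 0.7%. The same sharp constant, 76 in the case study, compares policies: on almost every path, a subsidy advances adoption at least as much as a cash transfer of 76 times its market value. Two further bounds cover bounded, hedgeable energy prices under Stone–Geary preferences, and uninsurable income under a constant energy price.

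## 1. Introduction

Since Hausman (1979), differences in household resources have been a leading explanation for the uneven uptake of efficient technologies. Britto, Oliveira and Kleinebrahm (2026), henceforth BOK, derive such an effect without any credit friction. Their agent consumes, trades in a financial market, and chooses when to take out a loan for a retrofit. A wealthier agent wants more heating and so gains more from cheaper heat. Under Stone–Geary preferences, the agent adopts at an explicit wealth threshold.

Their comparative statics reveal a difficulty. The elasticity of the threshold with respect to the retrofit cost is 44.46. BOK (Section 4.4) read this and similar figures as a sign of misspecification, and suggest building an upper bound on heating into the utility function. Their outlook names constrained preferences, income risk and price dynamics as the main next steps. We ask how much of the sensitivity these changes could remove.

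A steep threshold means that a great deal of wealth is needed to offset a small rise in cost. A lower bound on its slope is therefore an upper bound on the strength of the wealth channel. This article makes four contributions.

First, we find the exact infimum of the slope over all regular risk-averse preferences whose marginal budget share of heating lies in $[0,\beta]$. In a complete market with a constant energy price, each euro added to the present value of the loan raises the threshold by at least

$$
M_*=1+\frac{a}{a+b}\cdot\frac{1+b}{(\widetilde\eta/\eta)^{\beta(1+b)}-1}
$$

euros. Here $\widetilde\eta/\eta$ is the efficiency gain, and $a,b$ depend only on the market and the discount rate. In the case study $M_*\approx76$, against about 100 for Stone–Geary preferences.

Second, we show that two natural forms of satiation do not help. A hard cap on heating lowers the Stone–Geary slope by less than the fraction $\beta$, and sends the threshold to infinity at a finite cost. If instead the share of heating in discretionary spending falls as spending rises, and relative risk aversion is constant, then no calibration with the same subsistence levels and threshold has a smaller slope than BOK's. This second statement does not depend on the size of $\beta$.

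Third, we extend the sharp bound to agents below the threshold. This gives a pathwise comparison of subsidies and cash transfers.

Fourth, we give a slope bound for Stone–Geary preferences under any hedgeable energy price confined to a band. For a constant price, we also bound the range of costs in which wealth can matter, under arbitrary income risk and borrowing limits.

The work draws on two literatures. Thresholds for an irreversible decision in a consumption–investment problem are well known from models of retirement (Farhi and Panageas, 2007). Jeon and Koo (2021) derive them for general utility functions, and Proposition 1 below is essentially their solution transferred to retrofits. Our proof of it uses the running-maximum method of Bank and Föllmer (2003) and Boyarchenko and Levendorskiĭ (2007). In static demand theory, Willig (1976) and Hausman (1981) relate willingness to pay to income effects, and we borrow their differential equation. Dubin and McFadden (1984) link appliance choice to utilisation, and Bhattacharya (2021) derives Slutsky-type restrictions for static binary choice. To our knowledge, the slope of the dynamic retrofit threshold has so far been evaluated only for BOK's preferences. The static bound does not carry over: it is about 89 in the case study, and our extremal examples fall below it.

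Section 2 describes the model and Section 3 states the bounds. Section 4 applies them to BOK's case study, and Section 5 concludes. All proofs are in the Appendix.

## 2. The model

We first recall the decision problem and then specify the admissible preferences.

### 2.1. The agent's decision problem

The agent consumes a numeraire $x$ and heating $s$. Fuel has a constant price $P>0$. A retrofit at a stopping time $\tau\in[0,\infty]$ raises efficiency from $\eta$ to $\widetilde\eta>\eta$, so the price of heating falls from $p_0=P/\eta$ to $p_1=P/\widetilde\eta$. From $\tau$ onwards the agent pays $k=\rho K$ per unit of time, where $K$ is the retrofit cost and $\rho$ the borrowing rate.

The market is complete, with interest rate $r>0$, market price of risk $\kappa>0$, and state-price density

$$
\xi_t=\exp\left(-rt-\kappa B_t-\tfrac12\kappa^2t\right).
$$

Here $B$ is a Brownian motion with respect to the agent's filtration, which may carry other traded risks. Labour income $Y_t\ge0$ has a finite value $I=\mathbb E\int_0^\infty\xi_tY_t\,\mathrm dt$. This includes BOK's constant income, hedgeable income risk, and retirement at a fixed date.

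Given initial wealth $w$, the agent maximises

$$
\mathbb E\int_0^\infty \mathrm e^{-\delta t}U(x_t,s_t)\,\mathrm dt \tag{1}
$$

over $\tau$ and progressively measurable $(x,s)$, subject to

$$
\mathbb E\int_0^\infty\xi_t\left(x_t+p_0s_t\mathbf 1_{\{t<\tau\}}+(p_1s_t+k)\mathbf 1_{\{t\ge\tau\}}\right)\mathrm dt\le w+I. \tag{2}
$$

This is the usual static form of the wealth equation when the agent can borrow against future income (Karatzas and Shreve, 1998, Ch. 3). Our $r$ and $\delta>0$ are BOK's $\mu_R$ and $\widehat\delta$.

The market enters the results through the quadratic

$$
q(n)=\tfrac12\kappa^2n(n-1)+(r-\delta)n-r. \tag{3}
$$

Since $q(0)$ and $q(1)$ are negative, its roots can be written as $a>1$ and $-b<0$.

### 2.2. Preferences

Let $U$ be defined on a subset of $\mathbb R_+^2$, and let its range be an open interval $\mathcal U$. For $p\in[p_1,p_0]$ and $u\in\mathcal U$, suppose there is a unique cheapest bundle with utility at least $u$. Write $E(p,u)$ for its cost and $h(p,u)$ for its heating component, and put $E_i=E(p_i,\cdot)$.

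For $\beta>0$, we say that $U$ belongs to $\mathcal P(\beta)$ if three conditions hold.

**(P1) Risk aversion.** For $i=0,1$, the function $E_i$ is continuously differentiable, strictly convex and unbounded, and $E_i'$ maps $\mathcal U$ onto $(0,\infty)$.

Under (P1), define

$$
u_i(y)=(E_i')^{-1}(\mathrm e^y),\qquad e_i(y)=E_i(u_i(y)),\qquad y\in\mathbb R.
$$

These are the utility and the spending chosen when the marginal utility of money is $\mathrm e^{-y}$.

**(P2) Bounded income effect.** For $p\in[p_1,p_0]$ and $u<u'$,

$$
0\le p\,[h(p,u')-h(p,u)]\le\beta\,[E(p,u')-E(p,u)].
$$

**(P3) Finite cost.** $\int_0^\infty \mathrm e^{-ay}e_1(y)\,\mathrm dy<\infty$.

Conditions (P1) and (P3) are the usual regularity conditions of the Merton problem. Condition (P2) says that heating receives a share between $0$ and $\beta$ of each additional euro spent. It is a restriction on Engel curves alone. Throughout, put

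$$
R=(\widetilde\eta/\eta)^\beta,\qquad L=\log R,\qquad \underline e_i=\inf E_i .
$$

A family of examples, for $\beta<1$ and subsistence levels $\underline x,\underline s>0$, is

$$
U(x,s)=v\!\left(\frac{p_1^\beta\,(x-\underline x)^{1-\beta}(s-\underline s)^\beta}{\beta^\beta(1-\beta)^{1-\beta}}\right), \tag{4}
$$

with $v$ increasing and strictly concave. Here $E(p,u)=\underline x+p\underline s+(p/p_1)^\beta v^{-1}(u)$, and the marginal budget share is exactly $\beta$. Up to a positive factor, BOK's preferences are the case $v(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>1$. We reserve the name *Stone–Geary* for that case.

Finally, let $\underline k=\inf(E_0-E_1)$ and $\overline k=\sup(E_0-E_1)\le\infty$. If $k\le\underline k$, the retrofit weakly lowers the cost of every utility level. If $k\ge\overline k$, it weakly raises that cost. Wealth therefore matters only for $k\in(\underline k,\overline k)$.

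## 3. The bounds

We begin with the threshold and the sharp bound on its slope. We then treat satiation, subsidies, and additional sources of risk.

### 3.1. The adoption threshold

The money value of the lower heating price, at a given marginal utility, is

$$
\Sigma=\Pi_1-\Pi_0,\qquad\text{where}\quad \Pi_i(y)=\max_{u\in\mathcal U}\,[\mathrm e^yu-E_i(u)].
$$

Define averages over richer and over poorer states by

$$
\mathcal Af(y)=\int_0^\infty a\mathrm e^{-at}f(y+t)\,\mathrm dt,\qquad 
\mathcal Bf(y)=\int_0^\infty b\mathrm e^{-bt}f(y-t)\,\mathrm dt .
$$

**Proposition 1.** *Let $U\in\mathcal P(\beta)$, $k\in(\underline k,\overline k)$ and $w>\underline e_0/r-I$. The equation $\mathcal B\Sigma(y)=k$ has a unique solution $y^*(k)$. An optimal plan exists, and its adoption time $\tau(w,k)$ is almost surely unique. Adoption is immediate if and only if*

$$
w\ge w^*(k):=\frac{\mathcal A\mathcal Be_1(y^*(k))+k}{r}-I. \tag{5}
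$$

*Both $y^*$ and $w^*$ are increasing and continuously differentiable.*

Only poorer states enter the equation for $y^*$, which is the bad-news principle of Bernanke (1983). Our object of study is the slope

$$
M(k)=r\,\frac{\mathrm dw^*}{\mathrm dk}.
$$

It is the wealth needed to offset one euro in the present value $k/r$ of the loan. When $w^*>0$, the elasticity of $w^*$ with respect to either $K$ or $\rho$ is $M(k)\,k/(rw^*)$.

### 3.2. The sharp lower bound

For $n<1$, put

$$
m(n)=\frac{a}{a-n}\cdot\frac{1-n}{R^{1-n}-1}. \tag{6}
$$

For Stone–Geary preferences, $M=1+m(1/\gamma)$ at every cost. This is BOK's constant $-\Lambda$ in a different form.

**Theorem 2.** *Let $M_*=1+m(-b)$.*

*(i) For every $U\in\mathcal P(\beta)$ and every $k\in(\underline k,\overline k)$, we have $M(k)\ge M_*$.*

*(ii) Fix $\beta<1$, subsistence levels $\underline x,\underline s$, and $k>(p_0-p_1)\underline s$. There are concave utility functions in $\mathcal P(\beta)$, of the form (4), for which $M(k)$ is arbitrarily close to $M_*$.*

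The bound is of order $1/L$ when the income effect is small, whatever the degree of risk aversion. The examples in part (ii) have the same static demand functions as BOK's agent, so exact knowledge of those functions would not improve it.

For comparison, a static choice under (4) has slope $R/(R-1)=1+m(0)$, which exceeds $M_*$. The static value remains a lower bound if absolute risk aversion after adoption is non-increasing (see the remark after Lemma 9). The extremal agents violate that condition. They are almost risk neutral up to some level of spending and very risk averse around it.

### 3.3. Satiation

Consider first the most direct way of bounding the demand for heating.

**Proposition 3.** *Restrict Stone–Geary preferences to $s\le\overline s$, for any $\overline s>\underline s$. The resulting preferences belong to $\mathcal P(\beta)$, with $\underline k=(p_0-p_1)\underline s$ and $\overline k=(p_0-p_1)\overline s$. For every $k$ between these values,*

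$$
M(k)\ge1+(1-\beta)\,m(1/\gamma).
$$

*Moreover, $w^*(k)\to\infty$ as $k\uparrow\overline k$, and the cost elasticity of $w^*$ is unbounded near $\overline k$.*

One might instead let satiation set in gradually and recalibrate, with steeper Engel curves at low spending. That would raise $\beta$ and weaken Theorem 2. The next bound does not involve $\beta$.

Suppose all bundles satisfy $x>\underline x$ and $s\ge\underline s$. Write $D(p,u)=E(p,u)-\underline x-p\underline s$ for discretionary spending, and put $c(y)=D(p_1,u_1(y))$. Since marginal utility is $\mathrm e^{-y}$, the ratio $c/c'$ is the relative risk aversion towards discretionary spending after adoption. Following BOK, define human capital and the subsistence net present value by

$$
H=I-\frac{\underline x+p_0\underline s}{r},\qquad \theta=\frac{(p_0-p_1)\underline s-k}{r}.
$$

**Theorem 4.** *Let $U\in\mathcal P(\beta)$ for some $\beta$, with subsistence levels as above. Suppose that:*

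*(a) for each $p\in[p_1,p_0]$, the share $p\,(h(p,u)-\underline s)/D(p,u)$ is non-increasing in $u$;*

*(b) $c$ is locally Lipschitz, and $0<\gamma_1\le c/c'\le\gamma_2<\infty$ almost everywhere.*

*Then for every $k\in(\underline k,\overline k)$ we have $\theta<0$ and*

$$
M(k)\ge1+\frac{\gamma_1}{\gamma_2}\cdot\frac{w^*(k)+H+\theta}{|\theta|}. \tag{7}
$$

*Equality holds for Stone–Geary preferences, with $\gamma_1=\gamma_2=\gamma$.*

Condition (a) is Engel's law for discretionary heating. With constant relative risk aversion, the right-hand side of (7) is $(w^*+H)/|\theta|$. Hence BOK's specification is already the least sensitive among all such preferences that have the same subsistence levels and reproduce the same threshold.

### 3.4. Subsidies and cash transfers

The slope concerns agents at the threshold. The next result covers agents at any distance below it. A subsidy that lowers the loan payment from $k$ to $k'$ has market value

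$$
V=\mathbb E\int_{\tau(w,k')}^\infty\xi_t\,(k-k')\,\mathrm dt .
$$

We compare it with an unconditional transfer $g$ paid at time zero.

**Theorem 5.** *Let $U\in\mathcal P(\beta)$, $\underline k<k'<k<\overline k$ and $w>\underline e_0/r-I$. If $0\le g\le M_*V$, then*

$$
\tau(w,k')\le\tau(w+g,k)\qquad\text{almost surely.}
$$

*For $\beta<1$, the statement is false with any larger constant in place of $M_*$.*

Because the comparison is pathwise, it aggregates. Consider any population of such agents, and give each either the subsidy or a transfer of at most $M_*V$, computed from that agent's parameters. Almost surely, the share of adopters is at least as high under the subsidy at every date. This ranks the policies by uptake, not by welfare.

### 3.5. Price risk and uninsurable income

Hedgeable income risk is already covered, since it changes $I$ but not $M$. We now let the energy price vary, keeping the market complete.

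**Proposition 6.** *Assume Stone–Geary preferences, and put $n=1/\gamma$. Let the fuel price $P_t$ be any progressively measurable process with values in $[\underline P,\varrho\underline P]$, where $\underline P>0$ and $\varrho\ge1$. There are thresholds $w^*(k)\in(-\infty,\infty]$ such that an agent who can afford immediate adoption finds it optimal if and only if $w\ge w^*(k)$. For $k'<k$, they satisfy*

$$
w^*(k)\ge w^*(k')+\frac{k-k'}{r}\left(1+\frac{b}{b+n}\cdot\frac{\varrho^{-\beta(1-n)}}{R-1}\right). \tag{8}
$$

The price need not be Markov, and its correlation with the market is unrestricted. We do not claim that the constant in (8) is sharp.

Finally, return to a constant price and drop market completeness. Replace (2) by the requirement that total outlay, including the loan payment, be dominated by some process in a set $\mathcal O$. This set is arbitrary, except that it does not depend on the adoption decision. It can describe uninsurable income, limits on other borrowing, and trading costs.

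**Proposition 7.** *In this setting, let $U$ satisfy (P1) and (P2).*

*(i) If $k\le\underline k$, every feasible plan is weakly dominated by one with immediate adoption.*

*(ii) If a plan with immediate adoption is optimal and has finite utility, then*

$$
k\le\underline k+(R-1)\,\overline c,\qquad\text{where}\quad \overline c=\mathbb E\int_0^\infty\delta\mathrm e^{-\delta t}(x_t+p_1s_t-\underline e_1)\,\mathrm dt. \tag{9}
$$

This is a Willig-type bound. It does not control the slope at each point, but it confines the influence of financial conditions on immediate adoption to a narrow range of costs.

## 4. Case study

BOK consider a German single-family home with $r=0.025$, $\delta=0.05$, $\kappa=0.225$, $\gamma=4$, $\beta=0.007$ and $\widetilde\eta/\eta=5$. These values give

$$
a\approx2.3993,\qquad b\approx0.4116,\qquad R\approx1.01133.
$$

The loan has present value $k/r=$ €192,000, and the reported threshold is €430,000. Table 1 converts slopes into elasticities at that threshold. Its first row agrees with BOK's 44.46 up to the rounding of their parameters.

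*Table 1. Slope and cost elasticity of the threshold. Lower bounds are rounded down.*

| Specification | Result | Slope $M$ | Elasticity |
|---|---|---|---|
| Stone–Geary | BOK | 99.67 | 44.5 |
| Engel's law, constant relative risk aversion, same subsistence levels and threshold | Theorem 4 | ≥ 99.6 | ≥ 44.5 |
| Stone–Geary with any cap | Proposition 3 | ≥ 98.9 | ≥ 44.1 |
| Any preferences in $\mathcal P(0.007)$ | Theorem 2 | ≥ 76.1 | ≥ 34.0 |
| Stone–Geary, hedgeable price varying up to a hundredfold | Proposition 6 | ≥ 54.6 | ≥ 24.3 |
| Any preferences in $\mathcal P(0.02)$ | Theorem 2 | ≥ 26.9 | ≥ 12.0 |
| Any preferences in $\mathcal P(0.05)$ | Theorem 2 | ≥ 11.0 | ≥ 4.9 |

The value 34 is sharp for the elasticity as well as for the slope. The extremal examples can be chosen so that their thresholds converge to the Stone–Geary threshold; see (A10).

The last two rows show what a lower elasticity requires. To bring it down to 5, the marginal budget share must reach about 0.05 somewhere, seven times BOK's value. Their $\beta$ is calibrated rather than estimated, so this deserves empirical attention. Schulte and Heindl (2017) estimate an expenditure elasticity of about 0.41 for space heating in Germany. At budget shares of 5% and 12%, this gives marginal shares near 0.02 and 0.05. Under the hypotheses of Theorem 4 with constant relative risk aversion, however, a larger share cannot help unless the subsistence levels or the threshold change too.

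For Proposition 7, $\underline k$ is about €4,400 a year. Suppose some agent adopts immediately while averaging at most €60,000 a year in discretionary spending. Then $k-\underline k$ is at most €680. A 14% cut in the retrofit cost therefore makes immediate adoption weakly dominant for every agent with the same preferences and dwelling, whatever their wealth or income risk.

## 5. Conclusions & outlook

This article found the exact limit to the strength of the wealth channel in BOK's market. The limit is set by the income effect on heating, together with the efficiency gain and the two roots of (3). The large cost elasticity in their case study is thus a consequence of a small income effect. A cap on heating may make simulated temperatures more realistic, but it cannot remove that elasticity.

The bound can also be tested. Suppose cash transfers were found to move adoption more, relative to subsidies, than Theorem 5 permits at the measured income effect. That would reject the frictionless model for the whole class of preferences at once.

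Several cases remain open. We have no pointwise bound on the slope under uninsurable income. Our results also exclude unhedgeable price risk, under which a retrofit has an insurance value that may vary with wealth, and retrofits that must be paid for from liquid savings. These are natural places to look for a stronger wealth channel.

## Appendix. Mathematical proofs

Let $\mathcal F$ be the set of continuous functions $f$ that are bounded on $(-\infty,0]$ and satisfy $\int_0^\infty\mathrm e^{-ay}|f(y)|\,\mathrm dy<\infty$. Define a third operator by

$$
\mathcal Lf(y)=\int_0^L\mathrm e^tf(y-t)\,\mathrm dt .
$$

The operators $\mathcal B$ and $\mathcal L$ preserve $\mathcal F$, commute, and preserve monotonicity. For $f\in\mathcal F$ we have $(\mathcal Af)'=a(\mathcal Af-f)$ and $(\mathcal Bf)'=b(f-\mathcal Bf)$. If also $f'\in\mathcal F$, then $(\mathcal Af)'=\mathcal Af'$. For non-decreasing $f\in\mathcal F$, Tonelli's theorem gives

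$$
(\mathcal Bf)'(y)=b\int_{-\infty}^y\mathrm e^{-b(y-t)}\,\mathrm df(t). \tag{A1}
$$

Put $N_t=-\delta t-\log\xi_t$ and $T_\ell=\inf\{t\ge0:N_t\ge\ell\}$. Any term containing $\xi_\tau$ is read as zero on $\{\tau=\infty\}$. For $f\in\mathcal F$ and $\ell\ge0$,

$$
\mathbb E\int_0^\infty\xi_tf(y+N_t)\,\mathrm dt=\frac{\mathcal A\mathcal Bf(y)}r, \tag{A2}
$$

$$
\mathbb E[\xi_{T_\ell}]=\mathrm e^{-a\ell},\qquad 
\mathbb E\int_0^\infty\xi_tf\Big(y+\max_{[0,t]}N\Big)\mathrm dt=\frac{\mathcal Af(y)}r. \tag{A3}
$$

To see this, note that $\mathbb E[\xi_t\mathrm e^{nN_t}]=\mathrm e^{q(n)t}$ and that $-r/q(n)=\frac{a}{a-n}\frac{b}{b+n}$. So (A2) holds for $f(y)=\mathrm e^{ny}$ with $-b<n<a$, and hence in general by uniqueness of Laplace transforms. Under the pricing measure, $N$ is a Brownian motion with drift $r-\delta-\kappa^2/2$ and variance rate $\kappa^2$. The first identity in (A3) is the standard Laplace transform of its first passage time. The second follows because $\mathbb E\int_{T_\ell}^\infty\xi_t\,\mathrm dt=\mathrm e^{-a\ell}/r$.

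**Lemma 8.** *Under (P1) and (P2),*

$$
E_1'\le E_0'\le RE_1'. \tag{A4}
$$

*The function $\Sigma$ is continuously differentiable, with limits $\underline k=\underline e_0-\underline e_1$ at $-\infty$ and $\overline k$ at $+\infty$. Both $\Sigma$ and $\mathcal Le_1-\Sigma$ are non-decreasing. If (P3) also holds, then $e_i$, $\Pi_i$, $\Sigma$ and $\Sigma'$ belong to $\mathcal F$.*

*Proof.* The function $E(\cdot,u)$ is concave with supergradient $h(\cdot,u)$. It is therefore absolutely continuous on $[p_1,p_0]$, with derivative $h$ almost everywhere. For $u<u'$, put $\Delta(p)=E(p,u')-E(p,u)$. By (P2), $0\le\Delta'\le\beta\Delta/p$. Integration gives $\Delta(p_1)\le\Delta(p_0)\le R\Delta(p_1)$, and (A4) follows.

In particular, $E_0-E_1$ is non-decreasing. Inserting each maximiser into the other problem gives

$$
(E_0-E_1)(u_0(y))\le\Sigma(y)\le(E_0-E_1)(u_1(y)),
$$

which yields the limits of $\Sigma$.

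By the envelope theorem,

$$
\Pi_i'(y)=\mathrm e^yu_i(y)=\Pi_i(y)+e_i(y). \tag{A5}
$$

From (A4) we have $u_1(y-L)\le u_0(y)\le u_1(y)$. Also $\mathrm de_1(t)=\mathrm e^t\,\mathrm du_1(t)$ as Stieltjes measures. Therefore

$$
0\le\Sigma'(y)=\mathrm e^y\big(u_1(y)-u_0(y)\big)\le\int_{y-L}^y\mathrm e^{y-t}\,\mathrm de_1(t)=(\mathcal Le_1)'(y), \tag{A6}
$$

where the last step is an integration by parts.

Under (P3), $e_1\in\mathcal F$. So is $e_0$, because $0\le e_0\le E_0(u_1)\le\underline e_0+R(e_1-\underline e_1)$. Solving (A5) gives

$$
\Pi_i(y)=\mathrm e^y\Big[\Pi_i(0)+\int_0^y\mathrm e^{-t}e_i(t)\,\mathrm dt\Big],
$$

which lies in $\mathcal F$ since $a>1$. Finally, $\Sigma'=\Sigma+e_1-e_0$. ∎

*Proof of Proposition 1.* The proof has three steps.

*(a) A stopping problem.* The function $\mathcal B\Sigma$ is non-decreasing, with limits $\underline k$ and $\overline k$. By (A1), its derivative vanishes at $y$ only if $\Sigma=\underline k$ on $(-\infty,y]$, in which case $\mathcal B\Sigma(y)=\underline k$. So $y^*(k)$ exists, is unique, and is continuously differentiable with derivative $1/(\mathcal B\Sigma)'(y^*)>0$. The function $\psi=\mathcal B\Sigma-k$ is strictly negative below $y^*$ and strictly positive above it.

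Put $G=\mathcal A\psi/r$ and fix $y$. By the strong Markov property, (A2) and (A3), every stopping time satisfies

$$
\begin{aligned}
\mathbb E\int_\tau^\infty\xi_t\big(\Sigma(y+N_t)-k\big)\mathrm dt
&=\mathbb E[\xi_\tau G(y+N_\tau)]\\
&=\mathbb E\int_\tau^\infty\xi_t\,\psi\Big(y+\max_{[\tau,t]}N\Big)\mathrm dt\\
&\le\mathbb E\int_0^\infty\xi_t\,\psi^+\Big(y+\max_{[0,t]}N\Big)\mathrm dt .
\end{aligned}
$$

Equality holds for $\tau=T_\ell$ with $\ell=(y^*-y)^+$. Stopping earlier adds a strictly negative integrand on $(\tau,T_\ell)$. Stopping later omits a strictly positive one on $(T_\ell,\tau)$, because $N$ exceeds $\ell$ immediately after $T_\ell$. Thus $T_\ell$ is the almost surely unique maximiser.

*(b) The budget.* Consider the plan that adopts at $T_\ell$ and buys the cheapest bundle with utility $u_i(y+N_t)$, where $i=0$ before adoption and $i=1$ afterwards. Let $Z(y,k)$ be the left-hand side of (2) for this plan. For $y\ge y^*$, (A2) gives $Z(y,k)=(\mathcal A\mathcal Be_1(y)+k)/r$. For $\ell>0$, the strong Markov property gives

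$$
Z(y^*-\ell,k)=\mathbb E\int_0^{T_\ell}\xi_t\,e_0(y^*-\ell+N_t)\,\mathrm dt+\mathrm e^{-a\ell}\big(w^*(k)+I\big). \tag{A7}
$$

Equivalently, for $y<y^*$,

$$
Z(y,k)=\frac{\mathcal A\mathcal Be_0(y)}r+\mathrm e^{a(y-y^*)}\,\frac{\mathcal A\mathcal B(e_1-e_0)(y^*)+k}{r}.
$$

Since $e_1-e_0=\Sigma'-\Sigma$, the last fraction equals $G'(y^*)-G(y^*)$. Since $\psi(y^*)=0$, this is $(a-1)G(y^*)>0$. Hence $Z(\cdot,k)$ is continuous and strictly increasing, with limits $\underline e_0/r$ and $\infty$. There is exactly one $y$ with $Z(y,k)=w+I$, and $y\ge y^*$ if and only if $w\ge w^*(k)$.

*(c) Verification.* Take this $y$. In regime $i$, the definition of $\Pi_i$ gives

$$
\mathrm e^{y}\mathrm e^{-\delta t}U(x_t,s_t)\le\xi_t\big(\Pi_i(y+N_t)+x_t+p_is_t\big).
$$

For any feasible plan, integrating and using (2) yields

$$
\mathrm e^y\,\mathbb E\int_0^\infty\mathrm e^{-\delta t}U\,\mathrm dt\le w+I+\frac{\mathcal A\mathcal B\Pi_0(y)}r+\mathbb E\int_\tau^\infty\xi_t\big(\Sigma(y+N_t)-k\big)\mathrm dt .
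$$

All terms on the right are finite by Lemma 8. The plan in (b) attains equality and maximises the last term, so it is optimal. Any other optimal plan must also maximise the last term, and so adopts at $T_\ell$. The properties of $w^*$ follow from (5) and those of $y^*$. ∎

**Lemma 9.** *Let $U\in\mathcal P(\beta)$ and $\phi=\mathcal Be_1$. Suppose that for some $n<1$ and $\lambda>0$,*

$$
\phi'(y+t)\ge\lambda\mathrm e^{nt}\phi'(y)\qquad\text{for all }y\in\mathbb R,\ t\ge0.
$$

*Then $M(k)\ge1+\lambda\,m(n)$ for all $k\in(\underline k,\overline k)$.*

*Proof.* Differentiating (5) gives

$$
M(k)=1+\frac{\mathcal A\phi'(y^*)}{(\mathcal B\Sigma)'(y^*)}. \tag{A8}
$$

By Lemma 8, $\mathcal B(\mathcal Le_1-\Sigma)=\mathcal L\phi-\mathcal B\Sigma$ is non-decreasing. Hence $(\mathcal B\Sigma)'\le\mathcal L\phi'$.

For $t\in[0,L]$, apply the hypothesis starting from the point $y-t$:

$$
\mathcal A\phi'(y)\ge\lambda\,\phi'(y-t)\int_0^\infty a\mathrm e^{-at'}\mathrm e^{n(t+t')}\,\mathrm dt'=\frac{\lambda a}{a-n}\,\mathrm e^{nt}\phi'(y-t).
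$$

Multiply by $\mathrm e^{(1-n)t}$ and integrate over $[0,L]$ to obtain

$$
\frac{R^{1-n}-1}{1-n}\,\mathcal A\phi'(y)\ge\frac{\lambda a}{a-n}\,\mathcal L\phi'(y).
$$

The claim follows from (A8). ∎

Absolute risk aversion after adoption is $1/e_1'$. If it is non-increasing, then $e_1$ and $\phi$ are convex, and the lemma applies with $n=0$ and $\lambda=1$. This gives the static bound mentioned in Section 3.2.

*Proof of Theorem 2.* *Part (i).* By (A1), $\mathrm e^{by}\phi'(y)=b\int_{-\infty}^y\mathrm e^{bt}\,\mathrm de_1(t)$ is non-decreasing. So Lemma 9 applies with $n=-b$ and $\lambda=1$.

*Part (ii).* Let $c\in\mathcal F$ be any increasing bijection from $\mathbb R$ to $(0,\infty)$. Define $v$, up to a constant, by $v'(c(y))=\mathrm e^{-y}$. Then $v$ is increasing and strictly concave, and (4) is a concave member of $\mathcal P(\beta)$. It has $e_1=\underline x+p_1\underline s+c$, $\underline k=(p_0-p_1)\underline s$ and $\overline k=\infty$.

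Here $E_0'=RE_1'$, so the upper bound in (A6) is an equality and $\Sigma=\underline k+\mathcal Lc$. Writing $\chi=\mathcal Bc$, we obtain

$$
r|\theta|=\mathcal L\chi(y^*),\qquad r(w^*+H+\theta)=\mathcal A\chi(y^*),\qquad M=1+\frac{\mathcal A\chi'(y^*)}{\mathcal L\chi'(y^*)}. \tag{A9}
$$

The Stone–Geary case is $c(y)=\mathrm e^{y/\gamma}$. For it, (A9) gives $M-1=(w^*+H+\theta)/|\theta|=m(1/\gamma)$.

Now take

$$
c_j(y)=\frac{\alpha}{1+\mathrm e^{-jy}}+\frac{\mathrm e^y}{j},\qquad j=1,2,\dots,
$$

where $\alpha>0$ is chosen below. These functions lie in $\mathcal F$ because $a>1$. As $j\to\infty$, the functions $\chi_j=\mathcal Bc_j$ converge locally uniformly to $\chi_\infty(y)=\alpha(1-\mathrm e^{-by})^+$. Their derivatives $\chi_j'=b(c_j-\chi_j)$ converge to $\alpha b\mathrm e^{-by}$ locally uniformly on $(0,\infty)$. Both $\chi_j$ and $\chi_j'/b$ lie between $0$ and $\alpha+\mathrm e^y$.

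For $y\ge L$,

$$
\mathcal L\chi_\infty(y)=\alpha\Big(R-1-\mathrm e^{-by}\,\frac{R^{1+b}-1}{1+b}\Big),
$$

which is positive and strictly increasing. Fix any $y_0>L$, and choose $\alpha$ so that $\mathcal L\chi_\infty(y_0)=k-\underline k$. Then $y_j^*\to y_0$. By (A9) and dominated convergence,

$$
M_j(k)\to1+\frac{a/(a+b)}{\int_0^L\mathrm e^{(1+b)t}\,\mathrm dt}=M_* .\qquad∎
$$

The same argument gives the limit of the thresholds:

$$
\frac{w_j^*+H+\theta}{|\theta|}\to\frac{1-\frac{a}{a+b}\,\mathrm e^{-by_0}}{R-1-\mathrm e^{-by_0}\,\frac{R^{1+b}-1}{1+b}}. \tag{A10}
$$

In the case study, the right-hand side exceeds $5000$ near $y_0=L$ and tends to $1/(R-1)\approx88.3$ as $y_0\to\infty$. It therefore takes the Stone–Geary value $m(1/4)\approx98.7$, which happens at $y_0\approx2$.

*Proof of Proposition 3.* At expenditure $e$, the demand for heating is

$$
\min\{\overline s,\ \underline s+\beta(e-\underline x-p\underline s)/p\}.
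$$

This gives (P2). Since $E_0-E_1=\int_{p_1}^{p_0}h\,\mathrm dp$, it also gives the values of $\underline k$ and $\overline k$.

At the price $p_1$, discretionary spending is $\mathrm e^{y/\gamma}$ up to the point $y_1$ at which the cap starts to bind. Beyond $y_1$, the condition $\partial_xU=\mathrm e^{-y}$ gives

$$
x-\underline x=(1-\beta)\,\mathrm e^{y_1/\gamma}\,\mathrm e^{(y-y_1)/\gamma'},\qquad \gamma'=1+(1-\beta)(\gamma-1)\in(1,\gamma).
$$

Formulas of the same form hold at $p_0$. At both prices, spending is continuous, strictly increasing and unbounded in $y$, so (P1) holds. Condition (P3) holds because $1/\gamma'<1<a$.

The function $\mathrm e^{-y/\gamma}e_1'(y)$ equals $1/\gamma$ below $y_1$. Above $y_1$ it is increasing and at least $(1-\beta)/\gamma$. Hence, for every $t\ge0$ and almost every $y$,

$$
e_1'(y+t)\ge(1-\beta)\,\mathrm e^{t/\gamma}e_1'(y).
$$

By (A1), $\phi'=\mathcal Be_1'$ inherits this inequality. Lemma 9 with $n=1/\gamma$ and $\lambda=1-\beta$ gives the bound.

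As $k\uparrow\overline k$ we have $y^*\to\infty$, so $w^*\to\infty$ by (5). Thus $\log w^*$ diverges on a bounded interval of $\log k$, and its derivative is unbounded there. ∎

*Proof of Theorem 4.* Write $D_i=D(p_i,\cdot)$. Since $h\ge\underline s$, we have $\underline k\ge(p_0-p_1)\underline s$, so $\theta<0$. By (a),

$$
\log\frac{D_0(u)}{D_1(u)}=\int_{p_1}^{p_0}\frac{h(p,u)-\underline s}{D(p,u)}\,\mathrm dp
$$

is non-increasing in $u$. Hence $D_0'/D_0\le D_1'/D_1$.

Fix $y$, put $u=u_0(y)$, and let $y'\le y$ satisfy $u_1(y')=u$. Then $D_0'(u)=\mathrm e^y$, $D_1'(u)=\mathrm e^{y'}$ and $D_1(u)=c(y')$. It follows that

$$
D_0(u)\ge\mathrm e^{y-y'}c(y').
$$

As in (A6), an integration by parts gives

$$
\Sigma'(y)=\int_{y'}^y\mathrm e^{y-t}c'(t)\,\mathrm dt=c(y)-\mathrm e^{y-y'}c(y')+\int_{y'}^y\mathrm e^{y-t}c(t)\,\mathrm dt .
$$

Combine these two facts with (A5), and then use $c\ge\gamma_1c'$:

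$$
\Sigma(y)-(p_0-p_1)\underline s=\Sigma'(y)-c(y)+D_0(u)\ge\int_{y'}^y\mathrm e^{y-t}c(t)\,\mathrm dt\ge\gamma_1\Sigma'(y).
$$

Applying $\mathcal B$ and evaluating at $y^*$ gives $(\mathcal B\Sigma)'(y^*)\le r|\theta|/\gamma_1$.

On the other hand, $c'\ge c/\gamma_2$ and (5) give

$$
\mathcal A\phi'(y^*)=\mathcal A\mathcal Bc'(y^*)\ge\frac{\mathcal A\mathcal Bc(y^*)}{\gamma_2}=\frac{r(w^*+H+\theta)}{\gamma_2}.
$$

Inserting both estimates into (A8) proves (7). Equality for Stone–Geary preferences was shown after (A9). ∎

*Proof of Theorem 5.* If $w\ge w^*(k')$, then $\tau(w,k')=0$ and there is nothing to prove. Otherwise, there is $\ell>0$ with

$$
\tau(w,k')=T_\ell,\qquad w+I=Z(y^*(k')-\ell,k'),\qquad V=\mathrm e^{-a\ell}(k-k')/r .
$$

Define $w_\ell$ by $w_\ell+I=Z(y^*(k)-\ell,k)$. This is the wealth at which the unsubsidised agent adopts at the same time $T_\ell$.

For fixed $\ell$, the first term of (A7) increases with $y^*$, and hence with $k$. Therefore, by Theorem 2,

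$$
w_\ell-w\ge\mathrm e^{-a\ell}\big(w^*(k)-w^*(k')\big)\ge M_*V\ge g .
$$

Since $Z(\cdot,k)$ is strictly increasing, $\tau(w+g,k)=T_{\ell'}$ for some $\ell'\ge\ell$. This proves the comparison.

For sharpness, let $M'>M_*$. By Theorem 2(ii), there are $U$ and $k'<k$ with $r\,(w^*(k)-w^*(k'))<M'(k-k')$. Let $w\uparrow w^*(k')$ and put $g=w^*(k)-w$. Then $\ell\downarrow0$ and $V\to(k-k')/r$, so eventually $g<M'V$. Yet $\tau(w+g,k)=0<\tau(w,k')$. ∎

*Proof of Proposition 6.* After immediate adoption, the value available for discretionary spending is

$$
z=w+I-\frac kr-\mathbb E\int_0^\infty\xi_t\Big(\underline x+\frac{\underline sP_t}{\widetilde\eta}\Big)\mathrm dt .
$$

Immediate adoption is affordable if and only if $z>0$. Adopting at $\tau$ instead changes this value to $z+C_k(\tau)$, where

$$
C_k(\tau)=\mathbb E\int_0^\tau\xi_t\big(k-(\eta^{-1}-\widetilde\eta^{-1})\,\underline sP_t\big)\mathrm dt .
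$$

Fix $\tau$ and put $\pi_t=P_t^\beta R^{\mathbf 1_{\{t<\tau\}}}$. Up to a fixed positive factor, discretionary spending $c_t$ yields utility $(c_t/\pi_t)^{1-\gamma}/(1-\gamma)$. If $z+C_k(\tau)\le0$, no plan with this $\tau$ is feasible. Otherwise, the first-order condition makes $c_t$ proportional to $\mathrm e^{nN_t}\pi_t^{1-n}$, and by concavity this choice is optimal. Its value is

$$
\frac{(z+C_k(\tau))^{1-\gamma}}{1-\gamma}\left(\mathbb E\int_0^\infty\xi_t\mathrm e^{nN_t}\pi_t^{1-n}\,\mathrm dt\right)^{\gamma}.
$$

Define

$$
\omega(\tau)=\frac{\mathbb E\int_0^\tau\xi_t\mathrm e^{nN_t}P_t^{\beta(1-n)}\,\mathrm dt}{\mathbb E\int_0^\infty\xi_t\mathrm e^{nN_t}P_t^{\beta(1-n)}\,\mathrm dt},\qquad 
\Psi(\omega)=\big(1+(R^{1-n}-1)\,\omega\big)^{1/(1-n)}-1 .
$$

Comparing values shows that $\tau$ is strictly better than immediate adoption exactly when $C_k(\tau)>z\,\Psi(\omega(\tau))$. So immediate adoption is optimal if and only if

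$$
z\ge\sup_\tau\frac{C_k(\tau)}{\Psi(\omega(\tau))}, \tag{A11}
$$

where the supremum is over stopping times that are not almost surely zero. This defines $w^*(k)$.

Each ratio in (A11) is affine in $k$, with slope $(1-\mathbb E[\xi_\tau])/(r\Psi(\omega(\tau)))$. The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi(1)=R-1$. Using also the price band and the strong Markov property,

$$
\Psi(\omega(\tau))\le(R-1)\,\omega(\tau)\le(R-1)\,\varrho^{\beta(1-n)}\big(1-\mathbb E[\xi_\tau\mathrm e^{nN_\tau}]\big).
$$

By the weighted inequality of arithmetic and geometric means,

$$
1\le\frac{b}{b+n}\,\mathrm e^{nN_t}+\frac{n}{b+n}\,\mathrm e^{-bN_t}.
$$

Since $q(-b)=0$, the process $\xi_t\mathrm e^{-bN_t}$ is a positive martingale, so $\mathbb E[\xi_\tau\mathrm e^{-bN_\tau}]\le1$. Multiplying the last display at $t=\tau$ by $\xi_\tau$ and taking expectations gives

$$
1-\mathbb E[\xi_\tau]\ge\frac{b}{b+n}\big(1-\mathbb E[\xi_\tau\mathrm e^{nN_\tau}]\big).
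$$

Every ratio in (A11) therefore has slope at least

$$
\frac1r\cdot\frac{b}{b+n}\cdot\frac{\varrho^{-\beta(1-n)}}{R-1},
$$

and their supremum rises at least as fast. Adding the term $k/r$ in the definition of $z$ gives (8). ∎

*Proof of Proposition 7.* *Part (i).* We have $E_1(u)+k\le E_0(u)$ for all $u$. So any feasible utility stream can be obtained with immediate adoption and no greater outlay.

*Part (ii).* Put $v(c)=E_1^{-1}(\underline e_1+c)$, which is concave and strictly increasing on $(0,\infty)$. By (A4), $E_0(v(c))\le\underline e_0+Rc$.

Along the optimal plan, write $c_t=x_t+p_1s_t-\underline e_1>0$ and $U_t=U(x_t,s_t)$, so that $U_t\le v(c_t)$. Suppose that $\widehat c:=(k-\underline k)/(R-1)$ exceeds $\overline c$. Consider the plan that never adopts and attains the utility

$$
\widehat U_t=v\big(R^{-1}c_t+(1-R^{-1})\,\widehat c\,\big).
$$

Its outlay is at most $\underline e_0+c_t+(R-1)\widehat c=\underline e_1+c_t+k$. This is the outlay of the original plan, so the new plan is feasible.

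By concavity, $\widehat U_t\ge R^{-1}U_t+(1-R^{-1})\,v(\widehat c)$. By Jensen's inequality,

$$
v(\widehat c)>v(\overline c)\ge\mathbb E\int_0^\infty\delta\mathrm e^{-\delta t}U_t\,\mathrm dt .
$$

The new plan is therefore strictly better, which is a contradiction. ∎
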